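# RELAXING THE TARGET BETWEEN MINSUM AND MINMAX: HOW FAST MUST THE FACILITY MOVE?

Claude

*Autonomous unpublished manuscript*

The goal programming model of Carrizosa and Romero-Morales passes from minsum to minmax as a common target grows. In single-facility location the target is a distance, and we ask how far the optimal facility must move per unit change of the target, in the worst case over customers and weights. We consider metric spaces with compact balls and no isolated points. The rate is 1 if the space is hyperconvex, and at least 2 otherwise. All trajectories of optimal solutions are connected if and only if the space is convex in the sense of Takahashi, which is also equivalent to the connectedness of all median sets. For norms on $\mathbb R^m$ we determine the rate exactly. It is finite only for block norms, and its possible finite values are 1, 2 and the numbers from $1+\sqrt2$ onward. Among networks and finite-dimensional normed spaces, only trees and Chebyshev spaces guarantee that relaxing the target never forces a customer who met it to miss it.

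## 1. INTRODUCTION

Let $(S,d)$ be a nonempty metric space without isolated points whose closed balls $B(a,r)$ are compact. An *instance* consists of customers $a_1,\dots,a_n\in S$ with strictly positive weights $\omega_1,\dots,\omega_n$. For a target $z\ge0$, the model of Carrizosa and Romero-Morales (2001), applied to the distances to one facility, is

$$\min_{x\in S}\ F_z(x):=\sum_{j=1}^n\omega_j\max(d(x,a_j),z). \tag*{$P(z)$}$$

This is the minsum problem when $z=0$. It is equivalent to the minmax problem when $z$ equals $z_{\min\max}=\min_{x}\max_j d(x,a_j)$.

The model was proposed as an alternative to the convex combination $Q(\lambda)$ of the two criteria (Halpern 1976), because a target is easier to interpret than a multiplier. This advantage suggests a question. If the target is relaxed by one kilometre, can the facility stay optimal by moving at most one kilometre? If it can, no customer needs to end up further from meeting the target than before. No bound of this kind holds for $Q(\lambda)$, even on a line. With two customers of unequal weights, its solution passes from the heavier customer to the midpoint at a single value of $\lambda$.

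We show that the answer is yes precisely in hyperconvex spaces, and that every other space forces the facility to move at least twice as fast as the target in the worst case. We also identify the spaces in which the optimal solutions can break into separate branches, and we compute the worst rate for every norm on $\mathbb R^m$.

To our knowledge these questions have not been considered. Problem $P(z)$ underlies the linearization of the $k$-centrum criterion (Ogryczak and Tamir 2003). It has reappeared, with a fixed target, as hybrid clustering (Fomin et al. 2024, Gadekar and Inamdar 2025). Sensitivity in location has been studied with respect to the weights (Labbé et al. 1991) and to the positions of the customers (Bespamyatnikh et al. 2000).

The closest structural results concern other properties or narrower classes of spaces. Dearing et al. (1976) showed that trees are the only networks with convex distance functions. Davis (1977) characterized hyperconvex Banach spaces by the equality of radius and half diameter, and Dragan (1989) characterized Helly graphs by the unimodality of minmax objectives. Bandelt and Chepoi (2002) characterized the graphs with connected median sets; see also Bénéteau et al. (2022). One of our steps is a counterpart of their theorem for continuous spaces.

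In §2 we define the rate, state the main theorem and treat convex spaces. Connectedness is the subject of §3. Networks and normed spaces are discussed in §4, and §5 concludes.

## 2. THE SPEED OF THE OPTIMAL LOCATION

Denote by $X(z)$ the set of optimal solutions to $P(z)$. It is nonempty and compact. We call $X(0)$ the *median set*. The *trajectory* of the instance is the compact set

$$T=\{(z,x):0\le z\le z_{\min\max},\ x\in X(z)\}.$$

The *speed* of $S$ is

$$L(S)=\sup\ \frac{\min\{d(x,x'):x\in X(z),\ x'\in X(z')\}}{z'-z},$$

where the supremum is over all instances and all $0\le z<z'\le z_{\min\max}$. Since the closest pair of solutions is used, a lower bound on $L(S)$ applies to every tie-breaking rule.

For a finite set $A$, put $\operatorname{rad}(A)=\min_x\max_{a\in A}d(x,a)$, and call the minimizers *centers* of $A$. Thus $X(z_{\min\max})$ is the set of centers of the customers.

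EXAMPLE 2.1. In the Euclidean plane, take customers $(-12,0)$, $(12,0)$, $(0,40)$ and $(0,-5)$, with weights $2,2,2,1$. Here $z_{\min\max}=22.5$. The subgradient conditions give $X(15)=\{(0,9)\}$ and $X(20)=\{(0,16)\}$, the multipliers of the first two customers being $5/3$ and $5/8$, respectively. Relaxing the target by 5 moves the facility by 7. The last customer meets the target 15, at distance 14, but misses the target 20, at distance 21. □

Two classical notions govern this behavior. The space $S$ is *hyperconvex* (Aronszajn and Panitchpakdi 1956) if balls $B(a_i,r_i)$ have a common point whenever $d(a_i,a_j)\le r_i+r_j$ for all $i,j$. By compactness, it is enough to consider finite families.

The space is *convex* (Takahashi 1970) if, for all $x,y\in S$ and $t\in[0,1]$, some point $w=W(x,y,t)$ satisfies

$$d(w,a)\le(1-t)d(x,a)+t\,d(y,a)\quad\text{for each }a\in S. \tag{1}$$

Such a point lies at distance $t\,d(x,y)$ from $x$ and $(1-t)d(x,y)$ from $y$. Normed spaces are convex. So are hyperconvex spaces, as one sees by taking the right-hand sides of (1) as radii.

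THEOREM 2.2. *Let $S$ have compact balls and no isolated points. The following statements hold:*

1. *If $S$ is hyperconvex, all trajectories are connected and $L(S)=1$.*
2. *If $S$ is convex but not hyperconvex, all trajectories are connected and $2\le L(S)\le\infty$.*
3. *If $S$ is not convex, some trajectory is disconnected and $L(S)=\infty$.*

The bounds in parts 1 and 2 are proved in this section, and the rest in §3. We begin with a strong form of the upper bound. Its proof uses an exchange argument of the kind familiar in discrete convex analysis (Murota 2003).

PROPOSITION 2.3. *Let $S$ be hyperconvex. For any instance, any $z,z'\ge0$ and any $x\in X(z)$, there exists $x'\in X(z')$ with $d(x,x')\le|z-z'|$. Moreover, $L(S)=1$.*

PROOF. Consider the linear program

$$\min\Big\{\sum_j\omega_jr_j:\ r_i+r_j\ge d(a_i,a_j),\ r_j\ge z\ \text{ for all }i,j\Big\}. \tag*{$LP(z)$}$$

Any $y\in S$ gives the feasible vector $r_j=\max(d(y,a_j),z)$, of value $F_z(y)$. Conversely, any feasible $r$ gives a point $y\in\bigcap_jB(a_j,r_j)$, with $F_z(y)\le\sum_j\omega_jr_j$. Hence $LP(z)$ and $P(z)$ have the same optimal value.

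Let $r$ be the optimal vector given by $x$, and let $r'$ be optimal for $LP(z')$. Put

$$\delta=|z-z'|,\qquad e=r'-r,\qquad \varphi(t)=\max(-\delta,\min(t,\delta)),\qquad c_j=\varphi(e_j).$$

The function $\varphi$ is odd, nondecreasing and 1-Lipschitz. Thus $c_i+c_j=\varphi(e_i)-\varphi(-e_j)$ lies between $0$ and $e_i+e_j$. It follows that, for each of the vectors $r+c$ and $r'-c$, the sum of components $i$ and $j$ lies between $r_i+r_j$ and $r_i'+r_j'$. Furthermore,

$$r_j+c_j\ge\min(r_j',r_j+\delta)\ge z',\qquad r_j'-c_j\ge\min(r_j,r_j'+\delta)\ge z.$$

So $r+c$ is feasible for $LP(z')$ and $r'-c$ is feasible for $LP(z)$. Their values add up to those of $r$ and $r'$, hence both are optimal.

Since $d(x,a_j)\le r_j\le(r_j+c_j)+\delta$, the balls $B(a_j,r_j+c_j)$ and $B(x,\delta)$ have a common point $x'$. This point belongs to $X(z')$, which proves the first claim and $L(S)\le1$.

For the reverse inequality, take two distinct customers with $\omega_1>\omega_2$. Then $X(0)=\{a_1\}$, while every center is at distance $z_{\min\max}=d(a_1,a_2)/2$ from $a_1$. □

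For the lower bounds we give one customer a very small weight.

LEMMA 2.4. *Let $S$ be convex, with $L=L(S)<\infty$. Let $A\subset S$ be finite and nonempty, let $a\in S$, and put $R=\operatorname{rad}(A\cup\{a\})$. If $0<\varepsilon<R-\operatorname{rad}(A)$, there exists $x\in S$ such that*

$$d(x,b)\le R-\varepsilon\ \text{ for each }b\in A,\qquad d(x,a)\le R+L\varepsilon.$$

PROOF. Put $z=R-\varepsilon$ and $\gamma=z-\operatorname{rad}(A)>0$, and let $y$ be a center of $A$. Give weight 1 to each point of $A$, and give $a$ a weight $\omega>0$ with $\omega\,d(y,a)<\gamma$.

Suppose that some $x\in X(z)$ has $e:=\max_{b\in A}d(x,b)-z>0$. Let $t=e/(e+\gamma)$ and $w=W(x,y,t)$. By (1), $d(w,b)\le z$ for each $b\in A$, and $d(w,a)\le d(x,a)+t\,d(y,a)$. Then

$$F_z(w)-F_z(x)\le-e+t\gamma<0,$$

a contradiction. Hence every $x\in X(z)$ satisfies the first inequality of the statement. By the definition of $L$, one such $x$ is within $L\varepsilon$ of a center of $A\cup\{a\}$, and it also satisfies the second. □

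PROPOSITION 2.5. *If $S$ is convex but not hyperconvex, then $L(S)\ge2$.*

PROOF. We first construct a finite set whose radius exceeds half its diameter. For Banach spaces this step corresponds to the theorem of Davis (1977).

Take finitely many balls $B(a_i,r_i)$ with $d(a_i,a_j)\le r_i+r_j$ and no common point. Then

$$\delta=\min_x\max_i\,(d(x,a_i)-r_i)$$

is positive and is attained at some point $o$. Write $D_i=d(o,a_i)$. Choose $t_i\in[0,1]$ with $t_iD_i=\max(D_i-r_i,0)$, and put $b_i=W(o,a_i,t_i)$. Then $d(o,b_i)=t_iD_i\le\delta$ and $d(b_i,a_i)\le r_i$. In particular $d(x,b_i)\ge d(x,a_i)-r_i$ for all $x$, so the set of the $b_i$ has radius exactly $\delta$.

Applying (1) twice gives

$$d(b_i,b_j)\le t_iD_i+t_jD_j-t_it_j\big(D_i+D_j-d(a_i,a_j)\big).$$

The last bracket is nonnegative, and it is at least $2\delta$ if $t_iD_i=t_jD_j=\delta$. Therefore $d(b_i,b_j)<2\delta$ in all cases.

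Now take an inclusion-minimal subset of radius $\delta$, say $\{b_1,\dots,b_k\}$. Any two points have a midpoint, so $k\ge3$. We may assume that $L=L(S)$ is finite. For small $\varepsilon>0$, Lemma 2.4 provides points $x_1,\dots,x_k$ with

$$d(x_j,b_i)\le\delta-\varepsilon\ \ (i\ne j),\qquad d(x_j,b_j)\le\delta+L\varepsilon.$$

Repeated use of (1) gives a point $w$ with $d(w,\cdot)\le\frac1k\sum_jd(x_j,\cdot)$. Hence

$$\delta\le\max_id(w,b_i)\le\delta+\frac{L-(k-1)}{k}\,\varepsilon,$$

and $L\ge k-1\ge2$. □

## 3. CONNECTEDNESS

It remains to deal with spaces that are not convex. We do so by relating trajectories to median sets.

PROPOSITION 3.1. *The following statements are equivalent:*

1. *$S$ is convex.*
2. *Every instance has a connected trajectory.*
3. *Every instance has a connected median set.*

The proof rests on three lemmas. The first turns a disconnected median set into a jump.

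LEMMA 3.2. *Suppose that some median set is disconnected. Then there exists $\rho>0$ with the following property. For each sufficiently small $z_1>0$, there is an instance with a disconnected trajectory, with $z_1\le z_{\min\max}$, and with a customer $p$ such that*

$$X(0)=\{p\},\qquad X(z_1)\cap B(p,\rho)=\emptyset.$$

*In particular, $L(S)=\infty$.*

PROOF. Let the minsum function $F$ have median set $K\cup K'$, where $K$ and $K'$ are nonempty compact sets at distance $3\rho>0$. Define the compact sets

$$N=\{x:d(x,K)\le2\rho\},\qquad N'=\{x\in N:d(x,K)\ge\rho\}.$$

Fix $y\in K'$ and put $G=F+\eta\,d(\cdot,y)$. Since $N'$ contains no median, for small $\eta>0$ we have

$$G(y)<\min_NG<\min_{N'}G,$$

where a minimum over the empty set is $+\infty$. Choose $\gamma>0$ such that both gaps are at least $3\gamma$, and put $\varepsilon_0=\gamma/\max_{x\in N}d(x,y)$.

Since $S$ has no isolated points, we can split each customer of $G$ into many nearby customers. This yields an instance with at least two customers, all distinct and of weight at most $\varepsilon_0/2$, whose minsum function $H$ satisfies $|H-G|\le\gamma$. Hence

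$$H(y)+\gamma\le\min_NH<\min_{N'}H.$$

Let $p$ minimize $H$ on $N$. Then $p\notin N'$, so $B(p,\rho)\subset N$ and $H\ge H(p)$ on $B(p,\rho)$.

Let $\varepsilon$ be the maximum of $(H(p)-H(x))/d(p,x)$ on the compact set $\{x:d(p,x)\ge\rho,\ H(x)\le H(p)\}$, and let $q$ attain it. This set contains $y$, so $\varepsilon\ge\varepsilon_0$. Moreover,

$$H(x)+\varepsilon\,d(x,p)\ge H(p)\ \text{ for each }x\in S,\ \text{ with equality at }q. \tag{2}$$

Take $0<z_1\le\rho/3$ such that any two customers of $H$ are more than $2z_1$ apart. For $z\le z_1$, each point has at most one of these customers within distance $z$. The objective $H_z$ of this instance therefore satisfies $H\le H_z\le H+\varepsilon z/2$.

Finally, add a customer at $p$ with weight $\varepsilon+\theta$, where $0<\theta\,d(p,q)<\varepsilon z_1/2$. Let $\Phi_z$ be the objective of the resulting instance, for which $z_1\le z_{\min\max}$. By (2), $X(0)=\{p\}$. For $z\le z_1$ and $x\in B(p,\rho)$,

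$$\Phi_z(x)\ge H(p)+(\varepsilon+\theta)\max(d(x,p),z), \tag{3}$$

whereas $\Phi_z(p)\le H(p)+\frac32(\varepsilon+\theta)z$. Thus any optimal solution in $B(p,\rho)$ lies in $B(p,\rho/2)$. On the other hand, (2) gives

$$\Phi_{z_1}(q)\le H(p)+\varepsilon z_1/2+\theta\,d(p,q)<H(p)+\varepsilon z_1.$$

By (3), $X(z_1)$ misses $B(p,\rho)$. Consequently,

$$\{(z,x)\in T:z\le z_1,\ d(x,p)\le\rho/2\}=\{(z,x)\in T:z<z_1,\ d(x,p)<\rho\}.$$

This is a nonempty proper subset of $T$ that is both closed and open, so $T$ is disconnected. Also $L(S)\ge\rho/z_1$, and $z_1$ can be arbitrarily small. □

Next we show that connected median sets yield (1) on average. Write $d_x=d(x,\cdot)$. For $x\ne y$ and $0<t<1$, define

$$I_t(x,y)=\{w:d(x,w)=t\,d(x,y),\ d(w,y)=(1-t)d(x,y)\}.$$

For a Borel measure $\mu$ with compact support, put $h_\mu(a)=\int d(w,a)\,d\mu(w)$.

LEMMA 3.3. *Suppose that all median sets are connected. For any $x\ne y$ and $0<t<1$, there is a probability measure $\sigma$ on $I_t(x,y)$ such that $h_\sigma\le(1-t)d_x+t\,d_y$ on $S$.*

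PROOF. Let $F$ be a minsum function of total weight $\Omega$. We claim that

$$F(w)\le(1-t)F(x)+tF(y)\quad\text{for some }w\in I_t(x,y). \tag{4}$$

Put $\ell=d(x,y)$ and $g=d_x-d_y-(2t-1)\ell$. Then $g(x)<0<g(y)$ and $(1-t)g(x)+t\,g(y)=0$. Fix $M>\Omega+1$, and consider the minsum functions

$$F^s=F+(M+s)d_x+(M-s)d_y,\qquad |s|\le\Omega+1.$$

Their minimizers lie in a common compact set. The only minimizer is $x$ for $s=\Omega+1$, and it is $y$ for $s=-\Omega-1$.

The values of $s$ having a minimizer with $g\le0$ form a nonempty closed set, and so do those having a minimizer with $g\ge0$. These two sets cover an interval, so they intersect. For $s$ in the intersection, connectedness of the median set gives a minimizer $w_M$ with $g(w_M)=0$.

Up to an additive constant, $F^s=F+M(d_x+d_y)+sg$. Hence the inequality $F^s(w_M)\le(1-t)F^s(x)+tF^s(y)$ reads

$$F(w_M)+M\big(d(x,w_M)+d(w_M,y)-\ell\big)\le(1-t)F(x)+tF(y).$$

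Both terms on the left are nonnegative. As $M\to\infty$, the points $w_M$ therefore have a limit point, and it satisfies (4).

Now let $A\subset S$ be finite, and let $\sigma$ range over the probability measures on $I_t(x,y)$. The vectors

$$\big(h_\sigma(a)-(1-t)d(x,a)-t\,d(y,a)\big)_{a\in A}$$

form a compact convex set. This set meets the nonpositive orthant, since otherwise strict separation would give weights on $A$ violating (4). So the required inequality can be met on any finite set. Weak compactness of the set of probability measures on $I_t(x,y)$ finishes the proof. □

Lemma 3.3 parallels the weighted condition of Bandelt and Chepoi (2002). In graphs the averaging cannot be removed, as two opposite vertices of a 4-cycle show. Here it can. The proof combines a dimension count for extreme points, in the manner of Dubins (1962), with the fact that an infinite compact set has a distance matrix of infinite rank.

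LEMMA 3.4. *If all median sets are connected, then $S$ is convex.*

PROOF. Fix $x\ne y$ and $0<t<1$, and put $c=(1-t)d_x+t\,d_y$. By compactness it is enough to find, for each finite set $A$ containing $x$ and $y$, a point $w$ with $d_w\le c$ on $A$.

Let $I$ be the compact set $\{w:d(x,w)+d(w,y)=d(x,y)\}$. Let $\mathcal M$ be the set of compactly supported probability measures $\mu$ with $h_\mu\le c$ on $A$. It contains $(1-t)\delta_x+t\delta_y$, where $\delta_x$ is the unit mass at $x$. Since $c(x)+c(y)=d(x,y)$, all its members are supported on $I$. Thus $\mathcal M$ is convex and weakly compact.

Take a dense sequence $b_1,b_2,\dots$ in $I$. Let $\mathcal M^*$ consist of the members of $\mathcal M$ that lexicographically minimize $(h_\mu(b_1),h_\mu(b_2),\dots)$. This set is convex, and it is nonempty as a decreasing intersection of nonempty compact sets. Let $Z\subset I$ be the union of the supports of its members. Let $E$ be the linear span of the functions $d_w$, $w\in Z$, restricted to $I$, with the supremum norm.

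*The space $E$ has finite dimension.* Suppose that $d_{w_1},\dots,d_{w_k}$ are linearly independent on $I$, with $w_i\in Z$ and $k=|A|+2$. By averaging, some $\mu\in\mathcal M^*$ has all the $w_i$ in its support. Let $\mu_i$ be the normalized restriction of $\mu$ to a small ball around $w_i$. The functions $h_{\mu_i}$ are uniformly close to the $d_{w_i}$, so they too are independent on $I$.

There is a nontrivial combination $\nu$ of the $\mu_i$ with total mass zero and $h_\nu=0$ on $A$, since these are only $|A|+1$ linear conditions. For small $\tau>0$, both $\mu+\tau\nu$ and $\mu-\tau\nu$ belong to $\mathcal M$. As $h_\nu$ is continuous and not identically zero on $I$, one of them is lexicographically better than $\mu$. This is a contradiction.

*The set $Z$ is finite.* For $f,g\in E$ with $g=\sum_i\alpha_id_{w_i}$, put $\beta(f,g)=\sum_i\alpha_if(w_i)$. If $f=\sum_j\alpha_j'd_{w_j'}$, this number also equals $\sum_j\alpha_j'g(w_j')$. Hence $\beta$ is a well-defined bilinear form on $E$, and $|\beta(f,f)|\le C\|f\|^2$ for some $C>0$. Taking $f=d_w-d_{w'}$ with $w,w'\in Z$, we obtain

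$$2\,d(w,w')\le C\,d(w,w')^2.$$

Distinct points of $Z$ are thus at least $2/C$ apart, and $Z$ lies in the compact set $I$.

*Each $\mu\in\mathcal M^*$ is a unit mass.* Otherwise $\mu$ has two atoms $x'\ne y'$, each of mass at least some $\tau>0$. For $0<s<1$, let $\sigma_s$ be the measure on $I_s(x',y')$ given by Lemma 3.3, and put

$$\mu'=\mu+\tau\big(\sigma_s-(1-s)\delta_{x'}-s\,\delta_{y'}\big).$$

This is a probability measure with $h_{\mu'}\le h_\mu$ on $S$, so it belongs to $\mathcal M^*$. Hence $Z$ meets each of the pairwise disjoint sets $I_s(x',y')$, contradicting its finiteness.

Therefore $\mu=\delta_w$ for some $w$, and $d_w\le c$ on $A$. □

PROOF OF PROPOSITION 3.1. Let $S$ be convex. By (1), $W(x,y,1/2)\in X(z)$ whenever $x,y\in X(z)$. If $X(z)$ split into two disjoint nonempty compact sets, this midpoint of a closest pair would lie in neither. So each $X(z)$ is connected. The compact set $T$ projects onto an interval with connected fibers, hence it is connected.

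Thus statement 1 implies statement 2. Lemma 3.2 shows that 2 implies 3, and Lemma 3.4 shows that 3 implies 1. □

Theorem 2.2 now follows from Propositions 2.3, 2.5 and 3.1 and Lemma 3.2.

## 4. APPLICATIONS

### 4.1. Location on a Network

Let $S$ consist of all points of a finite connected network with at least one edge and positive edge lengths, with the shortest path distance.

PROPOSITION 4.1. *If $S$ is a tree, then $L(S)=1$. Otherwise $L(S)=\infty$, and some trajectory is disconnected.*

PROOF. Balls in a tree are subtrees, so the Helly property of subtrees makes a tree hyperconvex.

If $S$ is not a tree, take a shortest cycle. Distances along it agree with $d$, since a shortcut would produce a shorter cycle. Let $w$ be interior to an edge of the cycle, and let $a$ be the point of the cycle opposite to $w$. Take $x$ and $y$ on either side of $w$, at the same small distance from it. Their only midpoint is $w$, and $w$ is further from $a$ than both. So (1) fails, as in Dearing et al. (1976), and Theorem 2.2 applies. □

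### 4.2. Location in a Normed Space

Let $S=\mathbb R^m$, $m\ge2$, with a norm $\|\cdot\|$. Denote by $\|\cdot\|_*$ the dual norm and by $B^\circ$ its unit ball. The norm is a *block norm* if its unit ball is a polytope.

PROPOSITION 4.2. *If $\|\cdot\|$ is not a block norm, then $L(S)=\infty$.*

PROOF. The norm is differentiable on a dense set. If it had finitely many gradients, it would be the maximum of the corresponding linear functions, hence a block norm. So there are unit vectors $y_1,y_2$ with distinct gradients $u_1,u_2$ for which $\eta=\|u_2-u_1\|_*$ is as small as we please.

Choose a unit vector $y_3$ with $\langle u_2-u_1,y_3\rangle=\eta$. For every $x$,

$$\begin{aligned}\|x+y_1\|+\|y_2-x\|+\eta\|x+y_3\|&\ge\langle u_1,x+y_1\rangle+\langle u_2,y_2-x\rangle+\langle u_2-u_1,x+y_3\rangle\\&=2+\eta.\end{aligned} \tag{5}$$

Hence $\{-y_1,y_2,-y_3\}$ has radius 1, attained at the origin. The set $\{-y_1,y_2\}$ has radius $\|y_1+y_2\|/2<1$. Indeed, equality would give a common subgradient at $y_1$ and $y_2$, forcing $u_1=u_2$.

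If $L=L(S)$ is finite, insert in (5) the point given by Lemma 2.4. This yields $2(1-\varepsilon)+\eta(1+L\varepsilon)\ge2+\eta$, that is, $L\ge2/\eta$. Since $\eta$ is arbitrarily small, this is impossible. □

For a block norm, let $U$ be the vertex set of $B^\circ$, so that $\|x\|=\max_{u\in U}\langle u,x\rangle$. A *basic system* consists of $m$ linearly independent equations

$$\langle u_i,v\rangle=1\quad(i\le k),\qquad\langle u_i-u_i',v\rangle=0\quad(k<i\le m), \tag{6}$$

where $0\le k\le m$, the $u_i$ and $u_i'$ belong to $U$, and each $[u_i,u_i']$ is an edge of $B^\circ$. The next proof uses a cell decomposition like that of Durier and Michelot (1985).

PROPOSITION 4.3. *For a block norm, $L(S)$ equals the largest value of $\|v\|$ over the solutions $v$ of basic systems.*

PROOF. Fix an instance. For given $z$, partition $\mathbb R^m$ into relatively open cells according to the signs of the functions

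$$\langle u,x-a_j\rangle-z\quad(u\in U),\qquad\langle u-u',x-a_j\rangle\quad([u,u']\text{ an edge of }B^\circ).$$

A vertex maximizes a linear function on $B^\circ$ exactly when no adjacent vertex is better. Hence $F_z$ is affine on each cell, and every extreme point of $X(z)$ is a cell of dimension zero. Such a point has the form $w+zv$, where $v$ solves a basic system and $(w,v)$ belongs to a finite set independent of $z$.

Let $x(z)$ be the lexicographically smallest point of $X(z)$. It is an extreme point, and we claim that it is continuous in $z$. By Hoffman (1952), a nonempty polyhedron with a fixed constraint matrix depends continuously on its right-hand side, in the Hausdorff metric. This applies to $X(z)=\{x:F_z(x)\le\min F_z\}$. It then applies to the faces obtained by minimizing the coordinates one after another, which proves the claim.

A continuous selection from finitely many affine functions of $z$ is piecewise affine. Each piece of $x(z)$ has a velocity $v$ solving a basic system, and the upper bound follows.

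Conversely, let $v$ solve (6). For each vertex or edge $E$ of $B^\circ$, choose a unit vector $y_E$ such that $\langle\cdot,y_E\rangle$ is maximized over $B^\circ$ exactly on $E$. For $c\in\{1,2\}$ and $x$ near the origin,

$$\|x+c\,y_E\|=c+\max_{u\in E}\langle u,x\rangle.$$

Since $U=-U$ spans $\mathbb R^m$, there are numbers $\beta_u>0$ with

$$\sum_{u\in U}\beta_uu+\sum_{i\le k}u_i+\sum_{i>k}(u_i+u_i')=0.$$

Place customers of weight 2 at $-y_{u_i}$ for $i\le k$, and at $-2y_{[u_i,u_i']}$ for $i>k$. Place a customer of weight $\beta_u$ at $-2y_u$ for each $u\in U$. The customers $-2y_u$ and $-2y_{-u}$ are at distance 4, so $z_{\min\max}\ge2$. For $(x,z)$ near $(0,1)$, the linear terms in $x$ cancel and

$$F_z(x)=\text{constant}+kz+\sum_{i\le k}|\langle u_i,x\rangle-(z-1)|+\sum_{i>k}|\langle u_i-u_i',x\rangle|.$$

Thus, for $z$ near 1, the point $(z-1)v$ is a strict local minimizer of the convex function $F_z$. It is then the only optimal solution, and $L(S)\ge\|v\|$. □

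This formula shows that the bound 2 in Theorem 2.2 is attained, and that norms exhibit a second gap. The case $L(S)=1$ agrees with the description of hyperconvex normed spaces by Nachbin (1950). The splitting used below also occurs in the study of bodies of Helly dimension two (Boltyanski et al. 1997).

PROPOSITION 4.4. *For norms on $\mathbb R^m$, $m\ge2$, the following statements hold:*

1. *$L(S)=1$ if and only if the unit ball is a parallelotope.*
2. *$L(S)=2$ if and only if the unit ball is a linear image of the product of a regular hexagon and $[-1,1]^{m-2}$.*
3. *For all other norms $L(S)\ge1+\sqrt2$. Every value in $[1+\sqrt2,\infty]$ occurs in the plane.*

PROOF. By Proposition 4.2 we need only consider block norms. Write $L=L(S)$.

Let $u_1,\dots,u_k\in U$, $k\ge3$, be a minimal linearly dependent set. After changes of sign, $\sum_i\alpha_iu_i=0$ with all $\alpha_i>0$. Extend $u_1,\dots,u_{k-1}$ to a basis contained in $U$, and require $\langle u,v\rangle=1$ on this basis. Then $\|v\|\ge|\langle u_k,v\rangle|$ gives

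$$L\ge(\alpha_1+\dots+\alpha_{k-1})/\alpha_k. \tag{7}$$

Taking $\alpha_k$ to be the smallest coefficient, we get $L\ge k-1$.

*The plane, with at least eight vertices.* Take four consecutive vertices $u_1,\dots,u_4$ of $B^\circ$, and put $p_{ij}=|\det(u_i,u_j)|$. With $P=p_{12}p_{34}$ and $Q=p_{14}p_{23}$, the Plücker identity reads $p_{13}p_{24}=P+Q$. By (7), $Lp_{ij}\ge p_{ik}+p_{jk}$ for distinct $i,j,k$. Multiplying four of these inequalities and using the Cauchy–Schwarz inequality,

$$L^4P^2\ge(p_{13}+p_{23})(p_{24}+p_{14})(p_{13}+p_{14})(p_{24}+p_{23})\ge\big(\sqrt{P+Q}+\sqrt Q\big)^4.$$

Exchanging the indices 1 and 3 exchanges $P$ and $Q$. We may therefore assume $P\le Q$, and then $L\ge1+\sqrt2$.

*The plane, with six vertices.* Write the vertices as $\pm u_1,\pm u_2,\pm u_3$, with $\sum_i\alpha_iu_i=0$. Here the $\alpha_i$ can be any positive numbers satisfying the strict triangle inequalities. The edges are $[u_i,-u_j]$, $i\ne j$.

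Let $\{i,j,k\}=\{1,2,3\}$. Two vertex equations in (6) give $\|v\|=\max(1,|\alpha_i\pm\alpha_j|/\alpha_k)$. The edge equation $\langle u_i+u_j,v\rangle=0$ gives $\|v\|=1$ when combined with $\langle u_i,v\rangle=\pm1$. Combined with $\langle u_k,v\rangle=\pm1$, it gives $\|v\|=\max(1,\alpha_k/|\alpha_i-\alpha_j|)$, and this system is basic only if $\alpha_i\ne\alpha_j$. Hence $L$ is the largest of the numbers

$$\frac{\alpha_i+\alpha_j}{\alpha_k},\qquad\frac{\alpha_k}{|\alpha_i-\alpha_j|}\quad(\alpha_i\ne\alpha_j).$$

Normalize so that $1=\alpha_1\le\alpha_2\le\alpha_3$. If $\alpha_3=1$, the hexagon is affinely regular and $L=2$. Otherwise

$$L\ge\max\{1+\alpha_3,\ 1/(\alpha_3-1)\}\ge1+\sqrt2.$$

For $\alpha_2=1$ and $1<\alpha_3\le\sqrt2$ we have $L=1/(\alpha_3-1)$, which takes every value in $[1+\sqrt2,\infty)$.

*General dimension.* Assume $L<1+\sqrt2$. By (7), $U$ contains no minimal dependent set of four or more vectors. Take a basis $e_1,\dots,e_m$ in $U$. Each vertex other than the $\pm e_i$ then has exactly two nonzero coordinates. If two vertices had supports $\{i,j\}$ and $\{j,k\}$ with $i\ne k$, they would form a minimal dependent set together with $e_i$ and $e_k$. So any two such supports are equal or disjoint.

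Consequently, $B^\circ$ is the convex hull of centrally symmetric segments and polygons lying in independent subspaces, each polygon having at least six vertices. Its edges are the sides of the polygons and all segments joining vertices of different pieces.

A basic system for one polygon extends to a basic system for $B^\circ$. By the planar cases, every polygon is an affinely regular hexagon. Suppose there are two, with $u_1+u_2+u_3=0=u_1'+u_2'+u_3'$. The equations

$$\langle u_1,v\rangle=\langle u_2,v\rangle=1,\qquad\langle u_1'-u_3,v\rangle=\langle u_2'-u_3,v\rangle=0$$

extend to a basic system and give $\langle u_3',v\rangle=4$, a contradiction. So there is at most one hexagon, and the unit ball has one of the two shapes in parts 1 and 2.

It remains to compute $L$ for these shapes. A parallelotope gives a hyperconvex space, since intervals have the Helly property, so $L=1$. With one hexagon, (7) gives $L\ge2$.

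For the reverse inequality, let $v$ solve a basic system. Apart from symmetry, the only linear restriction on the numbers $\langle u,v\rangle$, $u\in U$, is $\sum_{i=1}^3\langle u_i,v\rangle=0$. Consider their distinct absolute values other than 0 and 1. Each can be varied, keeping all signs and coincidences, without violating (6). Since $v$ is unique, there is at most one such value $\mu$, and if it exists the restriction must determine it. The restriction then reads $\kappa\mu+\kappa'=0$, with integers $\kappa\ne0$ and $|\kappa|+|\kappa'|\le3$. Hence $\mu\le2$, and $L=2$. □

EXAMPLE 4.5. For the rectilinear norm, $B^\circ=[-1,1]^m$, and each edge equation sets one coordinate of $v$ to zero. By Proposition 4.3,

$$L(S)=\max\|M^{-1}s\|_1,$$

where $M$ ranges over the nonsingular $\pm1$ matrices of order $k\le m$, and $s\in\{-1,1\}^k$. This gives $L(S)=1$ for $m=2$. In order 3, up to signs and permutations, $M=J-2I$, where $J$ is the matrix of ones. Then $M^{-1}=(J-I)/2$, so $L(S)=3$ for $m=3$.

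In general, Cramer's rule and Hadamard's inequality give $L(S)\le m^{2+m/2}$. Alon and Vũ (1997) proved that the largest absolute value of an entry of the inverse of a nonsingular 0–1 matrix $C$ of order $k$ is $k^{(1/2+o(1))k}$. Bordering $J-2C$ with a row and a column of ones produces a $\pm1$ matrix whose inverse contains the block $-C^{-1}/2$. Therefore

$$L(S)=m^{(1/2+o(1))m}.$$

For the Chebyshev norm, in contrast, $L(S)=1$ in every dimension. □

### 4.3. Missing a Relaxed Target

Say that $S$ *admits a reversal* if there are an instance and targets $0\le z<z'\le z_{\min\max}$ with the following property. For every $x\in X(z)$ and $x'\in X(z')$, some customer $a_j$ satisfies

$$d(x,a_j)\le z\quad\text{and}\quad d(x',a_j)>z'.$$

Example 2.1 is a reversal.

PROPOSITION 4.6. *A network admits no reversal if and only if it is a tree. A norm on $\mathbb R^m$, $m\ge2$, admits no reversal if and only if its unit ball is a parallelotope.*

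PROOF. In a hyperconvex space, the point $x'$ of Proposition 2.3 satisfies $d(x',a_j)-z'\le d(x,a_j)-z$ for all $j$, so there is no reversal. A network with a cycle is not convex. By Lemma 3.4 it has a disconnected median set, and the customer $p$ of Lemma 3.2 gives a reversal once $z_1\le\rho$.

Now take a norm whose unit ball is not a parallelotope. Since $L(S)>1$, there are an instance and targets $z<z'\le z_{\min\max}$ such that $X(z)$ and $X(z')$ are more than $z'-z$ apart. We may assume $z>0$, because $X(z)$ lies in any given neighborhood of $X(0)$ for small $z$.

Let $c_1,c_2,\dots$ be dense in $\mathbb R^m$. Form the $k$th enlarged instance by adding $c_1,\dots,c_k$ as customers, which does not decrease $z_{\min\max}$. Choose their weights so small that the added terms tend to zero uniformly on bounded sets as $k\to\infty$.

Suppose that none of these instances gives a reversal at $z,z'$. Then each has optimal solutions $x_k,x_k'$ such that every customer in $B(x_k,z)$ lies in $B(x_k',z')$. The pairs $(x_k,x_k')$ are bounded, and a limit point $(x,x')$ is a pair of optimal solutions for the original instance. Every $c_i$ in the interior of $B(x,z)$ lies in $B(x',z')$. Hence $B(x,z)\subset B(x',z')$, which in a normed space means $\|x-x'\|\le z'-z$. This is a contradiction. □

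## 5. CONCLUSIONS

In single-facility location, the response of the goal programming model to its target is governed by two classical properties of the underlying space. Under our standing assumptions, convexity is necessary and sufficient for all trajectories to be connected. Hyperconvexity is necessary and sufficient for the facility never to need to move faster than the target, and no space has a speed strictly between 1 and 2. On trees, in the rectilinear plane and under the Chebyshev norm, the target can therefore be relaxed without increasing any customer's deviation from it. On every other network, and under every norm whose unit ball is not a parallelotope, some instance forces a customer who met the stricter target to miss the looser one.

We have not settled whether every convex space that is not hyperconvex admits a reversal, nor whether the gap between 2 and $1+\sqrt2$ persists beyond normed spaces.
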